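\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ood}{\mathrm{ood}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator*{\argmin}{argmin}

\title{Learning Generalized Prediction Sets Head by Head:\\ The Exact Price of Not Training Jointly}
\author{Claude}
\date{Autonomous unpublished manuscript}

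\begin{document}
\maketitle

\begin{abstract}
A generalized prediction set is assembled from $K$ binary heads, one per class, and an empty set flags an out-of-distribution (OOD) instance. Criteria such as OOD detection couple the heads. We determine exactly what is lost if at most $r$ heads can be trained together. For every finite family of bounded criteria and every $r<K$, the optimal regret against the best jointly chosen heads is an explicit constant $\Gamma_r$, which we call the synergy gap. A convex method approaches $\Gamma_r$ at rate $\mathcal{O}(T^{-1/2})$ from bandit feedback, with polynomially many calls to an $r$-head training oracle. Beating $\Gamma_r$ takes a number of queries exponential in the VC dimension, even with full feedback, unlimited data and arbitrary $r$-head subroutines. We also characterize which levels of the criteria can be guaranteed for each given performance of the benchmark. The gap vanishes at $r=1$ for set size, OOD recall and class-specific recall. Per-class binary learners therefore suffice to compete on all three objectives, in their 0--1 form, in polynomial time. In contrast, for large $K$, regret $\varepsilon$ takes $\varepsilon^{-1/2}\pm\mathcal{O}(1)$ jointly trained heads for exact open-set recognition, and $\Theta(\sqrt{K\log(1/\varepsilon)})$ heads for the two-sided OOD detection error.
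\end{abstract}

\section{Introduction}

When a wrong label is costly, a classifier should be able to say that several labels are plausible, or that none is. A diagnostic system, for instance, may list two conditions for one patient and refer another whose symptoms match nothing on record. A generalized prediction set expresses both answers. Each of the $K$ known classes has a binary \emph{head} that accepts or rejects the instance. The prediction is the set of accepting heads, and the empty set declares the instance out-of-distribution (OOD).

Such systems are trained in two ways. (1) \emph{Class-by-class methods} choose each acceptance region separately. They include class-conditional conformal prediction \citep{vovk2005,guan2022} and the Generalized Prediction Set (GPS) classifier of \citet{wang2023}. They are modular, and they run in parallel. (2) \emph{Joint methods}, such as DeepGPS \citep{wang2024} and BanditGPS \citep{wang2025}, optimize all heads at once. BanditGPS has a good reason to do so. Besides set size and class-specific recall, its objective rewards empty sets through a maximum over the heads, and this term does not split by class.

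Joint training is difficult to certify. The regret bound of BanditGPS concerns a hinge surrogate and very wide networks near their initialization, and it assumes bounded multipliers and importance weights. One would like to compete with the best combination of heads in the actual metrics, for arbitrary hypothesis classes. Statistically this is unproblematic, but the search is over a $K$-fold product. This leads to the question of this article. \emph{If we know how to train one head, or $r$ heads together, how close can we come to the best system of $K$ heads?}

We make four contributions. First, we answer the question for every finite family of bounded criteria and every $r<K$. The optimal regret is the value $\Gamma_r$ of a finite-dimensional problem that involves neither the data nor the hypothesis classes, and a single algorithm attains it from bandit feedback (Theorem~\ref{thm:upper}). Second, the matching lower bound is unconditional, and it allows arbitrary subroutines that examine $r$ hypothesis classes at a time (Theorem~\ref{thm:lower}). Third, we go beyond worst-case regret and characterize all guarantees of the form ``if the best system attains levels $b$, the learner attains levels $b'$'' (Theorem~\ref{thm:frontier}). Last, we evaluate the gap for the criteria used in this area (Table~\ref{tab}). The objectives of BanditGPS need no joint training at all, whereas two closely related objectives provably do.

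\begin{table}[ht]
\centering
\caption{Number of heads that must be trained together for regret $\varepsilon$, when $K$ is large.}\label{tab}
\begin{tabular}{lll}
\toprule
Criteria & Heads & Result\\
\midrule
Set size, OOD recall and all class-specific recalls & $1$ & Theorem~\ref{thm:gps}\\
OOD detection error (misses plus false alarms) & $\Theta(\sqrt{K\log(1/\varepsilon)})$ & Theorem~\ref{thm:det}\\
Exact open-set recognition error & $\varepsilon^{-1/2}\pm\mathcal{O}(1)$ & Theorem~\ref{thm:osr}\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:prelim} sets up the problem and reviews related work. Section~\ref{sec:method} defines the gap and the algorithm. Section~\ref{sec:theorem} states the main theorems, and Section~\ref{sec:appl} applies them. Sections~\ref{sec:discuss} and~\ref{sec:conclu} discuss limitations and conclude. Proofs are in Appendix~\ref{sec:app}.

\section{Preliminary}\label{sec:prelim}

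\textbf{Set-valued Classification:} Let $[K]=\{1,\dots,K\}$ with $K\ge2$, and let $(X,Y)\sim P$ take values in $\cX\times\cY$, where $\cY=[K]\cup\{\ood\}$. (Sections~\ref{sec:method} and~\ref{sec:theorem} apply unchanged to any finite $\cY$.) We identify $S\subseteq[K]$ with its indicator vector and write $S_J=(S_k)_{k\in J}$. Head $k$ is chosen from a class $\cH_k\subseteq\{0,1\}^{\cX}$. A tuple $h\in\cH:=\cH_1\times\dots\times\cH_K$ predicts $h(x)=\{k:h_k(x)=1\}$. A \emph{rule} $\phi$ is any randomized map from $\cX$ to subsets of $[K]$.

\textbf{Criteria and Targets:} The user specifies criteria $\ell_1,\dots,\ell_m:2^{[K]}\times\cY\to[0,1]$ and targets $b\in[0,1]^m$. The risks and the shortfall of a rule are
\[
R_i(\phi)=\E\,\ell_i(\phi(X),Y),\qquad F_b(\phi)=\max_{i\in[m]}\,\{R_i(\phi)-b_i\}.
\]
Let $F_b^*$ be the infimum of $F_b$ over finite mixtures of tuples in $\cH$. For $m=1$, the difference $F_b(\phi)-F_b^*$ is the usual excess risk. For $\alpha\in\mathbb{R}_+^m$ we write $\ell_\alpha=\sum_i\alpha_i\ell_i$ and $R_\alpha=\sum_i\alpha_iR_i$. The letters $\mu,\mu'$ always denote probability vectors on $[m]$. A function of $S$ evaluated at a distribution $\nu$, as in $\ell(\nu,y)$, means its average under $\nu$.

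\textbf{Bandit Feedback:} We use the protocol of \citet{wang2025}. The pairs $(X_t,Y_t)$ are i.i.d.\ from $P$. The learner sees $X_t$, predicts with its current rule $\phi_t$, pulls an arm $A_t\in\cY$, and observes only $\one\{A_t=Y_t\}$. Its average regret is
\[
\mathrm{Regret}(T)=\frac1T\sum_{t=1}^T\E F_b(\phi_t)-F_b^*.
\]

\textbf{Training $r$ Heads at a Time:} An \emph{$r$-head query} names a set $J\subseteq[K]$ with $|J|\le r$ and an arbitrary $\{0,1\}$-valued function of $(\cH_k)_{k\in J}$, and receives its value. Both may depend on everything the learner has seen, including the current instance. An \emph{$r$-head learner} accesses the classes only through such queries. Its own computation is unrestricted.

This model covers any procedure that fits at most $r$ heads, by any method, and evaluates the result at chosen points. Examples are reweighting, boosting, stacking, and block coordinate descent with the other heads frozen. Our algorithm needs only the following \emph{training oracle}. Given $|J|\le r$, points $x_l$ and real weights $w_l$, it returns heads $h_k\in\cH_k$, $k\in J$, that minimize
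\begin{equation}\label{eq:oracle}
\sum_l w_l\prod_{k\in J}\bigl(1-2h_k(x_l)\bigr).
\end{equation}
For $r=1$ this is weighted binary classification. Evaluating the fitted product at one point is one query.

\textbf{Reductions and Distributed Learning:} Classical one-against-all reductions bound the multiclass error, or the regret against the Bayes rule, by the corresponding binary quantities \citep{beygelzimer2016}. They do not compete with the best tuple from restricted classes. \citet{raman2024} relate the learnability of a multi-output class to that of its coordinates, with no limit on computation. The closest model we know is that of \citet{collina2025}, in which two parties with separate features exchange predictions and compete with a joint class under a weak learning condition. Other work studies communication when the examples are split among parties \citep{balcan2012,kane2019}. None of these works determines the optimal regret of a general loss.

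\textbf{Polynomials and Relaxations:} Low-degree approximation yields agnostic learners \citep{kalai2008}. \citet{gollakota2020} show that it is essentially optimal among correlational statistical query algorithms, which are not allowed to exploit the unlabeled distribution. That restriction matters \citep{diakonikolas2025}, and we do not impose it. Definition~\ref{def:gap} below is a multi-label form of the bounded indistinguishability of \citet{bogdanov2016}. For $r=1$ our surrogate corresponds to the basic linear relaxation of valued constraint satisfaction \citep{thapper2016}. The plan of turning the gap of a relaxation into a matching hardness result is familiar from \citet{raghavendra2008}, although our model and proof are different.

\section{Methodology}\label{sec:method}

We first identify the obstacle to learning head by head. We then build an algorithm, HeadGPS, for which it is the only obstacle.

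\textbf{The Synergy Gap:} Heads can be informative together while no small group of them is.

\begin{definition}\label{def:gap}
A random pair $(Y,Z)$ in $\cY\times2^{[K]}$ is \emph{$r$-hidden} if $Z_J$ is independent of $Y$ for every $|J|\le r$. For losses $\ell,\ell'$ let
\[
\Gamma_r(\ell,\ell')=\max_{(Y,Z)\ r\text{-hidden}}\Bigl\{\min_{S\subseteq[K]}\E\,\ell(S,Y)-\E\,\ell'(Z,Y)\Bigr\}.
\]
The \emph{synergy gap} of the criteria $\ell_1,\dots,\ell_m$ is $\Gamma_r=\max_\mu\Gamma_r(\ell_\mu,\ell_\mu)$.
\end{definition}

The first maximum ranges over all $r$-hidden joint laws and has no connection with $P$. Both maxima exist by compactness, and a constant $Z$ shows that $\Gamma_r\ge0$. As an example, let $Y$ be $1$ or $\ood$ with equal probability, and let
\begin{equation}\label{eq:example}
Z=\begin{cases}\text{a uniformly random singleton}&\text{if }Y=1,\\
[K]\text{ with probability }1/K,\text{ and }\emptyset\text{ otherwise}&\text{if }Y=\ood.\end{cases}
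\end{equation}
Each head accepts with probability $1/K$ under either label, so the pair is $1$-hidden. Yet testing whether $Z=\emptyset$ detects OOD with error $1/(2K)$.

\textbf{A Convex Surrogate:} For $1\le|J|\le r$ put $\chi_J(S)=\prod_{k\in J}(1-2S_k)$. Collect these $M=\sum_{j=1}^r\binom Kj$ values in a vector $\chi(S)$. The moments $\chi(\nu)$ determine all marginals of $\nu$ on at most $r$ coordinates. For $B\ge1$ and $q\in[-1,1]^M$ define
\begin{align}
\psi_\mu(q,y)&=\min_\nu\bigl\{\ell_\mu(\nu,y)+B\|q-\chi(\nu)\|_1\bigr\}\label{eq:primal}\\
&=\max_{\|g\|_\infty\le B}\Bigl\{\langle g,q\rangle+\min_S\bigl[\ell_\mu(S,y)-\langle g,\chi(S)\rangle\bigr]\Bigr\},\label{eq:dual}
\end{align}
where $\nu$ ranges over distributions on subsets of $[K]$. The two forms agree by the minimax theorem. The surrogate is convex in $q$ and satisfies $\psi_\mu(\chi(S),y)\le\ell_\mu(S,y)$. We minimize it over
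\[
\mathcal{Q}=\prod_{1\le|J|\le r}\mathrm{conv}\{\chi_J\circ h:h\in\cH\}.
\]
The coordinates of $q\in\mathcal{Q}$ are chosen separately and need not be consistent with one another. Linear optimization over $\mathcal{Q}$ therefore takes $M$ oracle calls.

\textbf{Decoding:} A vector $q$ is turned into a random set by sampling from
\begin{equation}\label{eq:decode}
\pi_\mu(q)\in\argmin_\pi\max_{y\in\cY}\bigl\{\ell_\mu(\pi,y)-\psi_\mu(q,y)\bigr\}.
\end{equation}
The key fact is that the value of this game is at most $\Gamma_r$, even for inconsistent $q$, once $B$ reaches a constant $B_{K,r}$ (Lemmas~\ref{lem:repair} and~\ref{lem:decode}). This constant depends only on $K$ and $r$, and $B_{K,1}=1$.

\textbf{The Overall Procedure:} In Algorithm~\ref{alg}, the inner loop minimizes the surrogate by gradient ascent on the dual variables of \eqref{eq:dual}. The outer loop balances the criteria by exponential weights, as in \citet{agarwal2018}. Arms are pulled uniformly, so the confirmed examples form an i.i.d.\ sample. Until two examples have been confirmed, the algorithm predicts $[K]$ and only performs the last step.

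\begin{algorithm}[ht]
\caption{HeadGPS, round $t$}\label{alg}
\begin{algorithmic}[1]
\STATE Split the $N_t$ stored examples into $(x_l,y_l)_{l\le n}$ and $(x'_j,y'_j)_{j\le n}$, where $n=\lfloor N_t/2\rfloor$.
\STATE Set $B=\min\{B_{K,r},2n^{1/4}\}$ and let $\mu_1$ be uniform on $[m]$.
\FOR{$j=1,\dots,n$}
\STATE Set $\mu=\mu_j$ and $g_1=\dots=g_n=0\in\mathbb{R}^M$.
\FOR{$s=1,\dots,n$}
\STATE For each $J$, call the oracle \eqref{eq:oracle} with weights $w_l=g_{l,J}$. Let $q^s_J(\cdot)$ be the fitted product.
\STATE For each $l$, find a set $S^l$ minimizing $\ell_\mu(S,y_l)-\langle g_l,\chi(S)\rangle$.
\STATE For each $l$, add $\frac{B}{2\sqrt n}\bigl(q^s(x_l)-\chi(S^l)\bigr)$ to $g_l$ and clip the result to $[-B,B]^M$.
\ENDFOR
\STATE Set $q_\mu=\frac1n\sum_sq^s$ and $\phi^\mu(\cdot)=\pi_\mu(q_\mu(\cdot))$.
\STATE Set $v_{j,i}=\ell_i(\phi^\mu(x'_j),y'_j)-b_i$ and $\mu_{j+1,i}\propto\mu_{j,i}\exp\bigl(v_{j,i}\sqrt{\log(m)/n}\bigr)$.
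\ENDFOR
\STATE Predict on $X_t$ with the uniform mixture $\phi_t$ of $\phi^{\mu_1},\dots,\phi^{\mu_n}$.
\STATE Pull $A_t$ uniformly from $\cY$. If the feedback is $1$, store $(X_t,A_t)$.
\end{algorithmic}
\end{algorithm}

\section{Main Theorems}\label{sec:theorem}

This section shows that $\Gamma_r$ is the optimal regret. The letters $c,C$ denote positive absolute constants.

\begin{assumption}\label{assum}
Each $\cH_k$ is nonempty and has VC dimension at most $d$, where $d\ge1$.
\end{assumption}

\begin{remark}
We place no condition on $P$. As usual, we take suprema and tie-breaking rules to be measurable.
\end{remark}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{assum}, for all criteria, targets, $r\in[K]$ and $t\ge1$, Algorithm~\ref{alg} satisfies
\[
\E\bigl[F_b(\phi_t)-F_b^*-\Gamma_r\bigr]_+\le\varepsilon_t:=Cr(M+m)^{3/2}\sqrt d\,\min\Bigl\{B_{K,r}\Bigl(\frac{|\cY|}{t}\Bigr)^{1/2},\Bigl(\frac{|\cY|}{t}\Bigr)^{1/4}\Bigr\}.
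\]
In particular, $\mathrm{Regret}(T)\le\Gamma_r+2\varepsilon_T$. Over $T$ rounds it makes at most $MT^3$ oracle calls, and it can be run with at most $MT^4$ $r$-head queries.
\end{theorem}

The first branch of the minimum gives the rate $T^{-1/2}$. The second shows that regret $\Gamma_r+\varepsilon$ is reached with a number of rounds and queries polynomial in $d,M,m,|\cY|$ and $1/\varepsilon$, however large $B_{K,r}$ is.

\begin{theorem}\label{thm:lower}
Let $1\le r<K$ and $\kappa=\binom Kr$. For any criteria there are targets $b$ such that, for all $\varepsilon\in(0,1)$ and integers $d,T\ge1$, the following holds on some finite $\cX$. If an $r$-head learner makes at most $Q$ queries and has $\mathrm{Regret}(T)\le\Gamma_r-\varepsilon$ for all $P$ and all classes with $|\cH_k|\le2^d$, then
\begin{equation}\label{eq:Q}
Q\ge\frac{c\,\varepsilon^2\,2^{d/2}}{\kappa2^\kappa}.
\end{equation}
This remains true if $Y_t$ is revealed after every round and the benchmark is restricted to single tuples.
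\end{theorem}

Classes of size $2^d$ satisfy Assumption~\ref{assum}. Hence, for fixed criteria and $r$, the number of queries jumps from polynomial to exponential in $d$ exactly at regret $\Gamma_r$. Since $T$ is arbitrary, more data does not help.

The instances that force regret $\Gamma_r$ may have a poor benchmark, so one may ask for more when the benchmark is good. Call a triple $(V,Y,Z)$ \emph{conditionally $r$-hidden} if $V$ takes finitely many values and $(Y,Z)$ is $r$-hidden given each of them. One can think of $V$ as the information the learner has already extracted.

\begin{theorem}\label{thm:frontier}
Fix the criteria, $1\le r<K$ and $b,b'\in[0,1]^m$. Consider the following condition.
\begin{quote}
$(\star)$ For every conditionally $r$-hidden $(V,Y,Z)$ with $\E\ell_i(Z,Y)\le b_i$ for all $i$, some randomized function $S$ of $V$ alone has $\E\ell_i(S,Y)\le b'_i$ for all $i$.
\end{quote}
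\begin{enumerate}
\item[(a)] Suppose $(\star)$ holds. For every $\varepsilon>0$ there are a constant $A$, independent of $d$, $\cH$ and $P$, and a variant of Algorithm~\ref{alg} with the same query count, such that $\E[F_{b'}(\phi_t)]_+\le\varepsilon+A\varepsilon_t$ whenever Assumption~\ref{assum} holds and $F_b^*\le0$.
\item[(b)] Suppose $(\star)$ fails. There is $\varepsilon>0$ such that, for all $d,T$ and on some finite $\cX$, the bound \eqref{eq:Q} applies to every $r$-head learner that guarantees $\frac1T\sum_t\E F_{b'}(\phi_t)\le\varepsilon$ whenever all $|\cH_k|\le2^d$ and some $h\in\cH$ has $F_b(h)\le0$.
\end{enumerate}
\end{theorem}

\section{Applications}\label{sec:appl}

\textbf{The Three Objectives of BanditGPS:} A criterion is \emph{submodular} if
\[
\ell(S\cup S',y)+\ell(S\cap S',y)\le\ell(S,y)+\ell(S',y)\quad\text{for all }S,S',y.
\]
The set size $|S|/K$ and the class-specific miss $\one\{y=k,\,k\notin S\}$ satisfy this with equality. The OOD miss $\one\{y=\ood,\,S\ne\emptyset\}$ is submodular. So is $\lambda|S|/K+(1-\lambda)\one\{S\neq\emptyset\}$ for $\lambda\in[0,1]$, which is the 0--1 objective behind BanditGPS.

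\begin{theorem}\label{thm:gps}
\begin{enumerate}
\item[(a)] If all criteria are submodular, then $\Gamma_1=0$. Theorem~\ref{thm:upper} with $r=1$ continues to hold when the decoder \eqref{eq:decode} is replaced by
\begin{equation}\label{eq:threshold}
\{k\in[K]:z_k\ge U\},\qquad z_k=(1-q_{\{k\}})/2,\qquad U\sim\mathrm{Uniform}(0,1].
\end{equation}
The algorithm then runs in polynomial time, apart from its calls to weighted binary classification.
\item[(b)] Let Assumption~\ref{assum} hold, let $\ell_0$ be a submodular criterion, let $\gamma,\delta\in(0,1)$, and suppose $p_{\min}=\min_{k\in[K]}\PP[Y=k]>0$. Let $\mathrm{OPT}$ be the infimum of $R_0$ over mixtures of tuples whose $K$ recalls are all at least $1-\gamma$, or $1$ if there are none. A polynomial-time learner with the same oracles, which need not know $p_{\min}$, has two guarantees. With probability at least $1-\delta$, every rule $\phi_t$ has recall $\PP[k\in\phi_t(X)\mid Y=k]\ge1-\gamma$ for every $k$. Moreover, for every $t$,
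\[
\E R_0(\phi_t)\le\mathrm{OPT}+\frac{CK^2}{\gamma\,p_{\min}}\sqrt{\frac{d\log(Kt/\delta)}{t}}.
\]
\end{enumerate}
\end{theorem}

Here $z_k$ is the average vote of the classifiers fitted for class $k$, and all classes share one random threshold. This rounding is due to \citet{lovasz1983}. It was used in online optimization by \citet{hazan2012}, and the associated extension underlies the surrogate of \citet{yu2015}.

\begin{remark}
It is essential that the output may lie outside $\cH$. Put class $k$ at a single point $x^{(k)}$, and let OOD instances be strings of $N$ independent Bernoulli$(a)$ bits, with $a=\log(K)/K$. Given nonempty $I_k\subseteq[N]$, let $\cH_k$ contain, for each $j\in I_k$, the head that accepts exactly $x^{(k)}$ and the strings whose $j$th bit is $1$. Every tuple has perfect recall. If the $I_k$ share an element, some tuple has OOD recall $1-a$. Any tuple with OOD recall above $1/K\ge(1-a)^K$ uses an index twice. Finding one, and verifying it with $K$ more bits, distinguishes sets with a common element from pairwise disjoint sets. For $K$ parties holding one set each, this takes $\Omega(N/(K\log K))$ bits \citep{chakrabarti2003}, while $d\le\lceil\log_2N\rceil$. Thus HeadGPS matches a tuple that no efficient $1$-head learner can find.
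\end{remark}

\textbf{Two-sided OOD Detection:} Suppose an instance is declared normal when $G(S)=1$, for a nonconstant $G:\{0,1\}^K\to\{0,1\}$. The empty-set convention is $G=\mathrm{OR}$. The detection error is $\ell(S,y)=\one\{G(S)\neq\one\{y\ne\ood\}\}$.

\begin{theorem}\label{thm:det}
For the detection error,
\[
\Gamma_r=E_r(G):=\min_{\deg f\le r}\ \max_{S\in\{0,1\}^K}|G(S)-f(S)|,
\]
where $f$ ranges over real polynomials. For $G=\mathrm{OR}$ and $r=1$, condition $(\star)$ holds if and only if $b'\ge\min\{Kb,1/2\}$.
\end{theorem}

The polynomial method is therefore exactly optimal for learning any fixed Boolean combination of black-box classes. For $2^{-K}\le\varepsilon\le1/3$, the least $r$ with $E_r(\mathrm{OR})\le\varepsilon$ is $\Theta(\sqrt{K\log(1/\varepsilon)})$ \citep{nisan1994,buhrman1999}. Since OR has degree $K$, vanishing regret requires all $K$ heads to be trained together.

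Neither type of error is hard by itself. OOD misses are covered by Theorem~\ref{thm:gps}. For false alarms, take a $1$-hidden pair with marginals $z_k=\PP[k\in Z]$. Lay arcs of lengths $z_k$ end to end around a circle of unit circumference, and select the arcs that cover a uniform point. The resulting set is independent of $Y$ and has marginals $z$. It is empty with probability $[1-\sum_kz_k]_+$, the least that the union bound allows. So $\Gamma_1=0$ for false alarms together with set size and class-specific recall.

\textbf{Exact Open-set Recognition:} Suppose we insist on the single correct answer, namely $\{y\}$ for a normal instance and $\emptyset$ for an OOD one. The loss is $\ell(S,y)=\one\{S\ne\{y\}\cap[K]\}$.

\begin{theorem}\label{thm:osr}
For this loss and every $r\in[K]$,
\[
\frac1{(r+1)^2}-\frac1K\le\Gamma_r\le\frac1{r^2}.
\]
Moreover, $\Gamma_r=0$ if $r\ge\frac\pi2\sqrt K$.
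\end{theorem}

For large $K$ this gives the number of heads needed for regret $\varepsilon$ up to an additive constant. For vanishing regret the number lies between $\sqrt K-1$ and $\lceil\frac\pi2\sqrt K\rceil$.

\section{Discussions}\label{sec:discuss}

First, the lower bounds use specially constructed classes, and they apply to learners that examine at most $r$ classes at a time. They do not rule out algorithms that exploit the joint structure of particular classes. Also, our benchmark is a product class. This includes separate networks and heads on a frozen backbone, but not heads tied through a trainable backbone.

Second, for general criteria the work outside the oracle can be exponential in $K$. We prove polynomial running time for submodular criteria only. The oracle itself may be expensive for a given class.

Last, we have not optimized the polynomial factors in $\varepsilon_t$. Uniform arms suffice to identify the limiting regret, and adaptive arms may improve the dependence on $K$.

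\section{Conclusions}\label{sec:conclu}

The price of training at most $r$ heads together is the synergy gap of the criteria. It is attained by a convex method under bandit feedback, and it cannot be reduced by any head-wise procedure with subexponentially many queries. The result also gives a computational reason to prefer generalized prediction sets. Small sets, high OOD recall and class-specific recall can be obtained from ordinary binary learners, whereas exact open-set recognition and two-sided detection cannot.

\appendix
\section{Appendix}\label{sec:app}

\subsection{Results Used from the Literature}

We use standard facts about VC classes, concentration and exponential weights, together with the following results.

\begin{itemize}
\item[(F1)] \citep{hoffman1952} For each matrix $\mathbf A$ there is a constant $H$ such that, whenever the polyhedron $\{u:\mathbf Au\le a\}$ is nonempty, every point $u_0$ is within $\ell^1$ distance $H\|[\mathbf Au_0-a]_+\|_1$ of it.
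\item[(F2)] \citep{zinkevich2003} Consider $n$ steps of projected online gradient ascent on concave functions, started at $0$, with step size $\eta$ and supergradients of norm at most $L$. The regret against any feasible $g$ is at most $\|g\|_2^2/(2\eta)+\eta nL^2/2$.
\item[(F3)] \citep{maurer2016} Let $f_1,\dots,f_n$ be $L$-Lipschitz in the Euclidean norm, and let the $\sigma$'s be independent uniform signs. For any class of vector-valued maps $u$,
\[
\E\sup_u\sum_l\sigma_lf_l(u(x_l))\le\sqrt2L\,\E\sup_u\sum_{l,k}\sigma_{lk}u_k(x_l).
\]
\item[(F4)] \citep{sherstov2014} Suppose each of $\kappa\ge2$ players is assigned a string in $\{0,1\}^N$ and sees all strings except its own. The players broadcast bits and share random coins. To decide, with error at most $1/3$, whether some coordinate equals $1$ in all the strings, they need $\Omega(\sqrt N/(\kappa2^\kappa))$ bits.
\item[(F5)] \citep{lovasz1983,gls1981} For submodular $f$ and $z\in[0,1]^K$, the random set $\{k:z_k\ge U\}$ minimizes $\E f(S)$ among all random sets with marginals $z$. Submodular functions can be minimized in polynomial time.
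\end{itemize}

\subsection{Proofs of the Upper Bounds}

The first lemma turns approximate agreement of moments into exact agreement. Its second case adapts the Fourier correction of \citet{alon2003}; see also \citet{bogdanov2016}.

\begin{lemma}\label{lem:repair}
There is $B_{K,r}\ge1$, with $B_{K,1}=1$, such that the following holds. Put $\rho=0$ if $B\ge B_{K,r}$, and $\rho=2/B$ if $2\le B<B_{K,r}$. For every $q$ and all distributions $(\nu_y)_{y\in\cY}$, there are distributions $(\nu'_y)_{y\in\cY}$ such that $\chi(\nu'_y)$ does not depend on $y$ and
\[
\TV(\nu_y,\nu'_y)\le\rho+B\|q-\chi(\nu_y)\|_1\quad\text{for all }y.
\]
\end{lemma}

\begin{proof}
Let $e_y=\|q-\chi(\nu_y)\|_1$, let $y_0$ minimize $e_y$, and put $u_y=\chi(\nu_{y_0})-\chi(\nu_y)$. Then $\|u_y\|_1\le2e_y$.

The distributions with moments $\chi(\nu_{y_0})$ form a nonempty polyhedron whose constraint matrix depends only on $K$ and $r$. By (F1), it contains some $\nu'_y$ with $\TV(\nu_y,\nu'_y)\le H_{K,r}\|u_y\|_1$. This proves the first case, with $B_{K,r}=\max\{1,2H_{K,r}\}$. For $r=1$ we can take $H_{K,1}=1/2$. Indeed, draw $S\sim\nu_y$ and correct the marginal of each $S_k$ by flipping it in the required direction, on an event of probability $|u_{y,\{k\}}|/2$.

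In the second case $\rho\in(0,1]$. If $\|u_y\|_1\le\rho$, set
\[
\nu'_y(S)=(1-\rho)\nu_y(S)+2^{-K}\bigl(\rho+(1-\rho)\langle u_y,\chi(S)\rangle\bigr).
\]
The added term is nonnegative. By orthogonality of the $\chi_J$, it has mass $\rho$ and moments $(1-\rho)u_y$. Hence $\chi(\nu'_y)=(1-\rho)\chi(\nu_{y_0})$ and $\TV(\nu_y,\nu'_y)\le\rho$. If $\|u_y\|_1>\rho$, set $\nu'_y(S)=(1-\rho)\nu_{y_0}(S)+2^{-K}\rho$. This has the same moments, and $\TV(\nu_y,\nu'_y)\le1<2e_y/\rho=Be_y$.
\end{proof}

\begin{lemma}\label{lem:decode}
For $B$ and $\rho$ as in Lemma~\ref{lem:repair}, all $\mu,\mu',q$ and all $a\ge0$,
\[
\min_\pi\max_y\bigl\{\ell_\mu(\pi,y)-a\psi_{\mu'}(q,y)\bigr\}\le\Gamma_r(\ell_\mu,a\ell_{\mu'})+a\rho.
\]
\end{lemma}

\begin{proof}
By the minimax theorem, the left side equals $\min_S\E\ell_\mu(S,Y)-a\E\psi_{\mu'}(q,Y)$ for some law of $Y$. Let $\nu_y$ attain the minimum in \eqref{eq:primal} for $\psi_{\mu'}(q,y)$, and take $\nu'_y$ from Lemma~\ref{lem:repair}. Since $\ell_{\mu'}$ takes values in $[0,1]$,
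\[
\ell_{\mu'}(\nu'_y,y)\le\ell_{\mu'}(\nu_y,y)+\TV(\nu_y,\nu_y')\le\psi_{\mu'}(q,y)+\rho.
\]
Draw $Z\sim\nu'_y$ given $Y=y$. The $\nu'_y$ have equal moments, so $(Y,Z)$ is $r$-hidden. The claim follows from Definition~\ref{def:gap}.
\end{proof}

In the next two lemmas, the two samples in Algorithm~\ref{alg} are independent i.i.d.\ samples from $P$ of a fixed size $n\ge1$. The function $q_\mu$ is defined for every $\mu$ by the inner loop.

\begin{lemma}\label{lem:train}
There is a function $\xi_1\ge0$ of the first sample, with $\E\xi_1\le CrB(M+m)^{3/2}\sqrt{d/n}$, such that for all $\mu$ simultaneously,
\[
\E_{(X,Y)\sim P}\,\psi_\mu(q_\mu(X),Y)\le\inf_{h\in\cH}R_\mu(h)+\xi_1.
\]
\end{lemma}

\begin{proof}
\emph{Optimization.} Let $f(g,q,y)$ be the expression in braces in \eqref{eq:dual}. It is concave in $g$ and affine in $q$. Let $g_l^s$ be the value of $g_l$ at the start of step $s$. The vector $q^s(x_l)-\chi(S^l)$ is a supergradient of $f(\cdot,q^s(x_l),y_l)$ at $g^s_l$, and its norm is at most $2\sqrt M$. By (F2),
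\[
\psi_\mu(q_\mu(x_l),y_l)=\max_{\|g\|_\infty\le B}\frac1n\sum_sf(g,q^s(x_l),y_l)\le\frac1n\sum_sf(g^s_l,q^s(x_l),y_l)+\frac{2BM}{\sqrt n}.
\]
For every $s$ and $h\in\cH$, the oracle guarantees
\[
\sum_lf(g^s_l,q^s(x_l),y_l)\le\sum_lf(g^s_l,\chi(h(x_l)),y_l)\le\sum_l\psi_\mu(\chi(h(x_l)),y_l).
\]
So the empirical surrogate risk of $q_\mu$ exceeds that of $\chi\circ h$ by at most $2BM/\sqrt n$.

\emph{Generalization.} Let $D(q,\mu)$ be the population mean of $\psi_\mu(q(X),Y)$ minus its empirical mean. Put
\[
\xi_1=\frac{2BM}{\sqrt n}+\sup_{q\in\mathcal{Q},\,\mu}D(q,\mu)+\sup_{q\in\mathcal{Q},\,\mu}\bigl(-D(q,\mu)\bigr)\ge0.
\]
Both $q_\mu$ and $\chi\circ h$ lie in $\mathcal{Q}$, and $\psi_\mu(\chi(S),y)\le\ell_\mu(S,y)$. This gives the claimed inequality.

It remains to bound $\E\xi_1$. By \eqref{eq:primal}, the map $(q,\mu)\mapsto\psi_\mu(q,y)$ is $B$-Lipschitz in the $\ell^1$ norm, and hence $B\sqrt{M+m}$-Lipschitz in the Euclidean norm. By symmetrization and (F3), each supremum has mean at most $2\sqrt2B\sqrt{M+m}$ times the sum of the Rademacher averages of the $M+m$ coordinate classes. A coordinate of $\mu$ is a constant in $[0,1]$ and contributes at most $n^{-1/2}$. By Sauer's lemma, $\{\chi_J\circ h:h\in\cH\}$ has VC dimension $\mathcal{O}(rd\log(2r))$. This class and its convex hull therefore have Rademacher average at most $Cr\sqrt{d/n}$.
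\end{proof}

\begin{lemma}\label{lem:balance}
Let the rules $\phi^\mu$ and the number $\omega$ depend only on the first sample, and suppose $R_\mu(\phi^\mu)-\langle\mu,b\rangle\le\omega$ for all $\mu$. Then the mixture $\phi$ produced by the outer loop satisfies $F_b(\phi)\le\omega+\xi_2$, where $\xi_2\ge0$ and $\E\xi_2\le C\sqrt{m/n}$.
\end{lemma}

\begin{proof}
Given the past, $v_j\in[-1,1]^m$ has mean $\bar v_j=(R_i(\phi^{\mu_j})-b_i)_{i\le m}$. Exponential weights guarantee
\[
\max_i\sum_jv_{j,i}\le\sum_j\langle\mu_j,v_j\rangle+2\sqrt{n\log m}.
\]
Since $F_b(\phi)=\max_i\frac1n\sum_j\bar v_{j,i}$ and $\langle\mu_j,\bar v_j\rangle\le\omega$,
\[
F_b(\phi)\le\omega+2\sqrt{\frac{\log m}{n}}+\Bigl\|\frac1n\sum_j(\bar v_j-v_j)\Bigr\|_2+\Bigl|\frac1n\sum_j\langle\mu_j,v_j-\bar v_j\rangle\Bigr|.
\]
By orthogonality of martingale differences, the last two terms have means at most $\sqrt{m/n}$ and $1/\sqrt n$.
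\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The event $A_t=Y_t$ has probability $1/|\cY|$ whatever the value of $(X_t,Y_t)$. So $N_t\sim\mathrm{Binomial}(t-1,1/|\cY|)$, and given $N_t$ the stored examples are i.i.d.\ from $P$. Condition on $N_t$, and suppose $n\ge1$. Lemma~\ref{lem:decode} with $a=1$ and $\mu'=\mu$, together with Lemma~\ref{lem:train}, gives
\[
R_\mu(\phi^\mu)-\langle\mu,b\rangle\le\inf_hR_\mu(h)-\langle\mu,b\rangle+\Gamma_r+\rho+\xi_1\le F_b^*+\Gamma_r+\rho+\xi_1
\]
for all $\mu$. By Lemma~\ref{lem:balance}, $F_b(\phi_t)-F_b^*-\Gamma_r\le\rho+\xi_1+\xi_2$. Either $B=B_{K,r}$ and $\rho=0$, or $B=2n^{1/4}$ and $\rho=n^{-1/4}$. In both cases $\rho\le B/\sqrt n$, so
\[
\E[\rho+\xi_1+\xi_2\mid N_t]\le Cr(M+m)^{3/2}\sqrt d\,\min\{B_{K,r}n^{-1/2},n^{-1/4}\}.
\]
Since $N_t+1\le4n$, we may replace $n$ by $N_t+1$ after enlarging $C$. The resulting bound also covers $n=0$, where the excess is at most $1$. Now use $\E[1/(N_t+1)]\le|\cY|/t$ and Jensen's inequality. Averaging over $t$ gives the regret bound. Round $t$ makes $Mn^2\le Mt^2$ oracle calls and evaluates each result at no more than $2n+1\le t$ points.
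\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frontier}(a)]
For fixed $\mu$, let $\mathcal{C}_\mu\subset\mathbb{R}\times\mathbb{R}^m$ be the convex hull of the points
\[
(s,u)=\Bigl(\min_S\E\ell_\mu(S,Y),\ (\E\ell_i(Z,Y))_{i\le m}\Bigr),\qquad(Y,Z)\ r\text{-hidden}.
\]
This set is compact. Each of its points comes from a conditionally $r$-hidden triple, with $V$ indexing the convex combination, and $s$ is then the least $\ell_\mu$-risk of a function of $V$. So $(\star)$ implies that $s\le\langle\mu,b'\rangle$ whenever $(s,u)\in\mathcal{C}_\mu$ and $u\le b$. For $A\ge1$, the minimax theorem gives
\begin{align*}
f_A(\mu)&:=\min_{\alpha\ge0,\ \|\alpha\|_1\le A}\bigl\{\Gamma_r(\ell_\mu,\ell_\alpha)+\langle\alpha,b\rangle\bigr\}-\langle\mu,b'\rangle\\
&=\max_{(s,u)\in\mathcal{C}_\mu}\bigl\{s-A\max_i[u_i-b_i]_+\bigr\}-\langle\mu,b'\rangle.
\end{align*}
This is nonincreasing in $A$, and its limit is at most $0$. Otherwise the maximizers would have a limit point with $u\le b$ and $s>\langle\mu,b'\rangle$. By the first expression, $f_A$ is $2$-Lipschitz in $\mu$ in the $\ell^1$ norm, for every $A$. A finite net of the simplex therefore yields one $A$ with $f_A(\mu)\le\varepsilon$ for all $\mu$.

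For each $\mu$, write a minimizer as $\alpha=a\mu'$ with $0\le a\le A$. Modify the algorithm so that $\phi^\mu$ decodes $q_{\mu'}$ using the minimizing $\pi$ of Lemma~\ref{lem:decode}, and run the outer loop with targets $b'$. If $F_b^*\le0$, then $\inf_hR_{\mu'}(h)\le\langle\mu',b\rangle$. Lemmas~\ref{lem:decode} and~\ref{lem:train} give
\[
R_\mu(\phi^\mu)\le\Gamma_r(\ell_\mu,\ell_\alpha)+\langle\alpha,b\rangle+a(\rho+\xi_1)\le\langle\mu,b'\rangle+\varepsilon+A(\rho+\xi_1).
\]
By Lemma~\ref{lem:balance}, $F_{b'}(\phi_t)\le\varepsilon+A(\rho+\xi_1+\xi_2)$. Take expectations as in the previous proof.
\end{proof}

\subsection{Proofs of the Lower Bounds}

Say that an instance $(P,\cH)$ \emph{realizes} a pair $(Y,Z)$ if, for some $h\in\cH$ and $(X',Y')\sim P$, the pair $(Y',h(X'))$ has the same law as $(Y,Z)$.

\begin{proposition}\label{prop:core}
Let $1\le r<K$, let $(V,Y,Z)$ be conditionally $r$-hidden, let $\ell$ be a $[0,1]$-valued loss, and put $s=\E\min_S\E[\ell(S,Y)\mid V]$. For all $\varepsilon\in(0,1)$ and $d,T\ge1$ there is $W$ such that the following holds on $\cX=[W]$. Suppose an $r$-head learner with full feedback makes at most $Q$ queries and achieves
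\[
\E\Bigl[\frac1T\sum_{t=1}^T\ell(\phi_t(X_t),Y_t)\Bigr]\le s-\varepsilon
\]
on every instance that realizes $(Y,Z)$ and has all $|\cH_k|\le2^d$. Then \eqref{eq:Q} holds.
\end{proposition}

\begin{proof}
We use the learner to solve the problem in (F4) with $N=2^d$. There is one player for each $J\subset[K]$ with $|J|=r$, so there are $\kappa\ge2$ players. Player $J$ sees every string except $w_J\in\{0,1\}^N$.

\emph{The instance.} Using shared coins, draw $(v(x),y(x))$ from the law of $(V,Y)$, independently for each $x\in[W]$. Then draw $Z^1(x),\dots,Z^N(x)$ independently from the law of $Z$ given $(V,Y)=(v(x),y(x))$. Let $P_0$ be the law of $(X,y(X))$ for uniform $X$. Define
\[
a_{k,j}=\prod_{J:\,k\notin J}w_{J,j},\qquad\cH_k=\bigl\{x\mapsto a_{k,j}Z^j_k(x):j\in[N]\bigr\}.
\]
If $k\in J$, then $\cH_k$ does not involve $w_J$. Hence player $J$ knows $\cH_k$ for every $k\in J$, and can answer any query about a subset of $J$ by broadcasting one bit. The data and the learner's coins can be drawn from the shared coins. With $Q$ bits, the players can thus run the learner on $(P_0,\cH)$, and all of them obtain its average loss $\Lambda\in[0,1]$.

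\emph{Case 1: no coordinate equals $1$ in all strings.} For each $j$ choose $J(j)$ with $w_{J(j),j}=0$. Then $a_{k,j}=0$ for all $k\notin J(j)$. So the classes are determined by the variables $Z^j_{J(j)}(x)$. Given $v(\cdot)$ and $y(\cdot)$, these variables are independent across $(j,x)$. Their laws do not depend on $y(\cdot)$, because $|J(j)|=r$. Therefore, given $v(\cdot)$, the whole collection $(\cH_1,\dots,\cH_K)$ is independent of $y(\cdot)$.

Condition on $v(\cdot)$, the classes, the learner's coins, $X_1,\dots,X_t$ and $Y_1,\dots,Y_{t-1}$. This fixes the prediction in round $t$. Unless $X_t$ repeats an earlier point, $Y_t$ still has the law of $Y$ given $V=v(X_t)$. A repeat has probability at most $T/W$, and $v(X_t)$ is distributed as $V$. Hence $\E\Lambda\ge s-T/W$.

\emph{Case 2: coordinate $j$ equals $1$ in all strings.} Now $Z^j\in\cH$, and the pairs $(y(x),Z^j(x))$ are $W$ independent copies of $(Y,Z)$. Let $\tau$ be the total variation distance between their empirical law and the law of $(Y,Z)$. Let $\mathcal E$ be the event that every value in the support of $(Y,Z)$ occurs among them.

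On $\mathcal E$, reweight $[W]$ by dividing the exact probability of each value equally among the points that carry it. With the same labels $y(\cdot)$, this gives a distribution $P_1$ such that $(P_1,\cH)$ realizes $(Y,Z)$ and $\TV(P_0,P_1)=\tau$. The learner's guarantee applies to $P_1$, and the laws of $T$ examples under $P_0$ and $P_1$ are within $T\tau$ of each other. So
\[
\E\Lambda\le s-\varepsilon+\PP[\mathcal E^c]+T\,\E\tau.
\]
The last two terms do not depend on the strings, and they tend to $0$ as $W\to\infty$.

For large $W$, we thus have $\E\Lambda\ge s-\varepsilon/4$ in Case 1 and $\E\Lambda\le s-3\varepsilon/4$ in Case 2. The players repeat the experiment $\lceil C/\varepsilon^2\rceil$ times with fresh coins and compare the average of $\Lambda$ with $s-\varepsilon/2$. By Hoeffding's inequality they err with probability at most $1/3$. They use $\mathcal{O}(Q/\varepsilon^2)$ bits, so (F4) gives \eqref{eq:Q}.
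\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\mu$ and $(Y,Z)$ attain $\Gamma_r$. Put $b_i=\E\ell_i(Z,Y)$ and $s=\min_S\E\ell_\mu(S,Y)$, so that $s=\langle\mu,b\rangle+\Gamma_r$. On an instance that realizes $(Y,Z)$, some tuple has $F_b(h)=0$. The assumed regret bound then gives
\[
\frac1T\sum_t\E R_\mu(\phi_t)\le\langle\mu,b\rangle+\frac1T\sum_t\E F_b(\phi_t)\le s-\varepsilon.
\]
Apply Proposition~\ref{prop:core} with $\ell=\ell_\mu$ and constant $V$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frontier}(b)]
Let $(V,Y,Z)$ violate $(\star)$. The risk vectors of randomized functions of $V$ form a compact convex set that is disjoint from $\{u:u\le b'\}$. By strict separation, there are a probability vector $\mu$ and $\varepsilon>0$ with
\[
s:=\E\min_S\E[\ell_\mu(S,Y)\mid V]\ge\langle\mu,b'\rangle+2\varepsilon.
\]
On an instance that realizes $(Y,Z)$, some tuple has $F_b(h)\le0$. So the learner's expected average $\ell_\mu$-loss is at most $\langle\mu,b'\rangle+\varepsilon\le s-\varepsilon$. Apply Proposition~\ref{prop:core}.
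\end{proof}

\subsection{Proofs for the Applications}

\begin{proof}[Proof of Theorem~\ref{thm:gps}]
(a) Every $\ell_\mu$ is submodular. Let $\pi^z$ be the law of the set \eqref{eq:threshold}. If $(Y,Z)$ is $1$-hidden, all conditional laws of $Z$ have the same marginals $z$. By (F5),
\[
\E\ell_\mu(Z,Y)\ge\E\ell_\mu(\pi^z,Y)\ge\min_S\E\ell_\mu(S,Y),
\]
so $\Gamma_1=0$. Next, fix $q$ and the corresponding $z$. For any $\nu$, the flipping argument in Lemma~\ref{lem:repair} gives $\nu'$ with marginals $z$ and $\TV(\nu,\nu')\le\|q-\chi(\nu)\|_1/2$. By (F5), $\ell_\mu(\pi^z,y)\le\ell_\mu(\nu',y)$. Minimizing over $\nu$ gives $\ell_\mu(\pi^z,y)\le\psi_\mu(q,y)$ for all $y$. This is the only property of the decoder used in the proof of Theorem~\ref{thm:upper}. Finally, $\pi^z$ has at most $K+1$ atoms, and finding $S^l$ is a submodular minimization.

(b) Add to $\ell_0$ the submodular criteria $\ell_k(S,y)=\one\{y=k,\,k\notin S\}+\gamma\one\{y\ne k\}$, $k\in[K]$. Writing $e_k(\phi)=\PP[k\notin\phi(X)\mid Y=k]$, we have
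\[
R_k(\phi)-\gamma=\PP[Y=k]\,(e_k(\phi)-\gamma).
\]

\emph{The learner.} In round $t$, form three samples of size $n=\lfloor N_t/3\rfloor$, and predict $[K]$ if $n=0$. For each $\beta\in\{0,1/n,\dots,1\}$, run the algorithm of part (a) on the first two samples with targets $(\beta,\gamma,\dots,\gamma)$, and call the result $\phi_\beta$. For each $\theta$ in the same grid, let $\phi_{\beta,\theta}$ predict $[K]$ with probability $\theta$ and follow $\phi_\beta$ otherwise.

Let $n_k$ count class $k$ in the third sample, and put $n_0=n$. Define
\[
L=\log\frac{2(K+1)(n+1)^2t(t+1)}{\delta},\qquad\zeta_k=\min\Bigl\{1,\sqrt{\frac{L}{2n_k}}\Bigr\},\qquad\zeta=\max_{0\le k\le K}\zeta_k.
\]
Estimate $e_k$ and $R_0$ for every candidate by its averages $\hat e_k$ and $\hat R_0$ on the third sample, with $\hat e_k=0$ if $n_k=0$. Retain a candidate if $\theta=1$, or if $\hat e_k+\zeta\le\gamma$ for all $k\in[K]$. Let $\phi_t$ be a retained candidate with the least $\hat R_0$.

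\emph{Recall.} By Hoeffding's inequality, all estimates are accurate to within $\zeta$ except with probability $\delta/(t(t+1))$. When they are, every retained candidate meets the recall constraints. These failure probabilities sum to at most $\delta$.

\emph{Risk.} We may assume that a feasible mixture exists. For $\beta=\lceil n\,\mathrm{OPT}\rceil/n$ and the corresponding targets $b$, we have $F_b^*\le0$. Put $\xi=[F_b(\phi_\beta)]_+$. The proof of Theorem~\ref{thm:upper}, with $M=K$ and $m=|\cY|=K+1$, gives $\E\xi\le CK^2\sqrt{d/t}$. Let $\theta$ be the least grid point that is at least $\min\{1,(\xi/p_{\min}+2\zeta)/\gamma\}$. If $\theta<1$, then
\[
e_k(\phi_{\beta,\theta})\le(1-\theta)(\gamma+\xi/p_{\min})\le\gamma-2\zeta.
\]
So when the estimates are accurate, $\phi_{\beta,\theta}$ is retained, and
\[
R_0(\phi_t)\le\beta+\xi+\theta+2\zeta\le\mathrm{OPT}+\frac2n+\frac{2\xi}{\gamma p_{\min}}+\frac{4\zeta}{\gamma}.
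\]
Since $\zeta_k^2\le L/(n_k+1)$, we have $\E[\zeta^2\mid n]\le(K+1)L/((n+1)p_{\min})$. Also $L\le C\log(Kt/\delta)$ and $\E[1/(n+1)]\le3(K+1)/t$. The events that $n=0$ or that an estimate is inaccurate contribute at most $CK/t$. Taking expectations completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Let $(Y,Z)$ be $r$-hidden and put $p=\min\{\PP[Y=\ood],\PP[Y\ne\ood]\}$. The best constant set has loss $p$, so we may assume $p>0$. Let $\nu_0$ and $\nu_1$ be the laws of $Z$ given $Y=\ood$ and given $Y\ne\ood$. They agree on polynomials of degree at most $r$, so $G(\nu_1)-G(\nu_0)\le2E_r(G)$. Hence
\[
\E\ell(Z,Y)\ge p\bigl(1-G(\nu_1)+G(\nu_0)\bigr)\ge p-2pE_r(G)\ge p-E_r(G),
\]
and $\Gamma_r\le E_r(G)$. Conversely, suppose $E_r(G)>0$. Linear programming duality gives a function $u$ orthogonal to all polynomials of degree at most $r$, with $\sum_S|u(S)|=1$ and $\sum_Su(S)G(S)=E_r(G)$. As in \citet{bogdanov2016}, $\nu_1=2[u]_+$ and $\nu_0=2[-u]_+$ are distributions with equal moments. Let $Y$ be uniform on $\{1,\ood\}$, with these as the respective conditional laws of $Z$. Then $\E\ell(Z,Y)=1/2-E_r(G)$, while every constant set has loss $1/2$.

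Now let $G=\mathrm{OR}$ and $r=1$. Take a conditionally $1$-hidden triple, condition on $V$, and let $z_k=\PP[k\in Z]$. Predict a nonempty set with probability $\min\{1,\sum_kz_k\}$. For a normal label $y$, the error is $[1-\sum_kz_k]_+\le\PP[Z=\emptyset\mid Y=y]$. For the OOD label, it is at most $\sum_kz_k\le K\,\PP[Z\neq\emptyset\mid Y=\ood]$. So error $Kb$ is attainable, and a fair coin attains $1/2$.

For necessity, let $V=1$ with probability $\min\{2Kb,1\}$, and use example \eqref{eq:example} in that case. Otherwise let $V=0$ and $(Y,Z)=(\ood,\emptyset)$. Then $\E\ell(Z,Y)\le b$, and every randomized function of $V$ has error at least $\min\{Kb,1/2\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:osr}]
Both bounds use the shifted Chebyshev polynomials $w_j(\theta)=\sin^2(j\arcsin\sqrt\theta)$, which are extremal in Markov's inequality and also describe Grover's search. The polynomial $w_j$ has degree $j$, maps $[0,1]$ into $[0,1]$, and satisfies $w_j(0)=0$ and $w_j'(0)=j^2$.

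\emph{Upper bound.} Let $(Y,Z)$ be $r$-hidden. For labels with $p_y=\PP[Y=y]>0$, put $c_y=\PP[Z=\{y\}\cap[K]\mid Y=y]$. We claim that every nonempty set $\mathcal A$ of such labels satisfies
\begin{equation}\label{eq:claim}
\sum_{y\in\mathcal A}c_y\le1+|\mathcal A|/r^2.
\end{equation}
Let $I=\mathcal A\cap[K]$ and $j=|I|$. The claim is trivial if $j=0$. Otherwise fix $a\in(0,1]$, write $\theta=|S\cap I|/j$, and define
\[
f_k(S)=S_k\,\frac{w_r(a\theta)}{j\theta}\quad(k\in I),\qquad f_{\ood}(S)=1-w_r(a\theta).
\]
Since $w_r(a\theta)/\theta$ is a polynomial of degree $r-1$ in $\theta$, these are polynomials of degree at most $r$ in $S$. They are nonnegative and sum to $1$. Also $f_y(\{y\}\cap[K])\ge w_r(a/j)$ for $y\in\mathcal A$. As the pair is $r$-hidden,
\[
w_r(a/j)\sum_{y\in\mathcal A}c_y\le\sum_{y\in\mathcal A}\E[f_y(Z)\mid Y=y]=\sum_{y\in\mathcal A}\E f_y(Z)\le1.
\]
Let $\vartheta=\arcsin(j^{-1/2})\ge j^{-1/2}$. If $r\vartheta\ge\pi/2$, choose $a$ with $w_r(a/j)=1$, which gives $\sum_{\mathcal A}c_y\le1$. Otherwise take $a=1$, which gives
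\[
\sum_{y\in\mathcal A}c_y\le1+\cot^2(r\vartheta)\le1+(r\vartheta)^{-2}\le1+j/r^2.
\]
This proves \eqref{eq:claim}. The gap of the pair is therefore
\[
\sum_yp_yc_y-\max_yp_y=\int_0^{\max_yp_y}\Bigl(\sum_{y:\,p_y>u}c_y-1\Bigr)du\le\frac1{r^2}\int_0^1|\{y:p_y>u\}|\,du=\frac1{r^2}.
\]
If $r\ge\frac\pi2\sqrt K$, the case $r\vartheta\ge\pi/2$ always applies. The first integrand is then nonpositive, and $\Gamma_r=0$.

\emph{Lower bound.} Put $D=r+1$ and $\theta_i=\sin^2(i\pi/(2D))$ for $0\le i\le D$. Differentiating the Lagrange interpolation formula at $\theta_0=0$ shows that every polynomial $w$ of degree at most $D$ with $w(0)=0$ satisfies
\begin{equation}\label{eq:lagrange}
w'(0)=\sum_{i=1}^D\omega_iw(\theta_i),\qquad\omega_i=\frac1{\theta_i}\prod_{l\in[D]\setminus\{i\}}\frac{\theta_l}{\theta_l-\theta_i}.
\end{equation}
The sign of $\omega_i$ is $(-1)^{i-1}$. Taking $w(\theta)=\theta$ gives $\sum_i\omega_i\theta_i=1$. Taking $w=w_D$ gives $\sum_{i\text{ odd}}\omega_i=D^2$.

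Define a nonnegative measure on pairs $(\beta,\theta)$ as follows. It has mass $1$ at $(1,0)$, mass $-\omega_i\theta_i$ at $(1,\theta_i)$ for even $i\in[D]$, and mass $\omega_i(1-\theta_i)$ at $(0,\theta_i)$ for odd $i\in[D]$. Its total mass is $1+D^2-1=D^2$. Draw $(\beta,\theta)$ from its normalization. For every polynomial $f$ of degree at most $r-1$, formula \eqref{eq:lagrange} with $w(\theta)=\theta(1-\theta)f(\theta)$ gives
\begin{equation}\label{eq:match}
D^2\,\E[(\beta-\theta)f(\theta)]=f(0)-\sum_{i=1}^D\omega_i\theta_i(1-\theta_i)f(\theta_i)=0.
\end{equation}

Let $Y$ be uniform on $[K]$ and independent of $(\beta,\theta)$. Set $Z_Y=\beta$, and let the other coordinates of $Z$ be conditionally independent Bernoulli$(\theta)$ variables. For $1\le|J|\le r$, the mean of $\prod_{k\in J}Z_k$ given $Y=y$ is $\E[\beta\theta^{|J|-1}]$ if $y\in J$, and $\E[\theta^{|J|}]$ otherwise. These are equal by \eqref{eq:match}, so $(Y,Z)$ is $r$-hidden. Finally, $Z=\{Y\}$ with probability at least $1/D^2$, while a constant set is correct with probability at most $1/K$.
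\end{proof}

\end{document}
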